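# Optimal thresholds in the secretary problem with missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract** An employer meets $N$ applicants in random order. Each is independently available for interview with a known probability, and those who are unavailable can be neither ranked nor accepted. Her target is either the best of all the applicants or the best available one. For one choice and a common availability probability $p$, Ramsey derived the form of the optimal strategy in the first model and conjectured it in the second. We prove that, for any number of choices and for unequal probabilities, both models are solved by monotone thresholds and the two sequences of thresholds interlace. This settles the conjecture. For a common $p$, both sequences increase strictly, the first by at least $\lfloor 1/p\rfloor$ at each step. For a common $p$ and a fixed number of choices, we also determine the $j$-th threshold in each model up to an error of order $1/(pj)$ before rounding, uniformly in $p$.

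*Mathematics Subject Classification:* 60G40; 62L15.

*Key words and phrases:* secretary problem, missing observations, multiple stopping, interlacing thresholds.

## 1. Introduction

An employer (she) meets $N$ applicants (he) in uniformly random order. Each applicant is available with a known positive probability, independently of the other applicants and of the ranks. The employer sees whether the current applicant is available. If so, she ranks him among those already interviewed and must accept or reject him at once. She may accept at most $K$ applicants, and succeeds if her *target* is among them. In Model One the target is the best of all $N$ applicants. In Model Two it is the best available applicant, and she fails if nobody is available.

Smith [12] introduced uncertain availability into the secretary problem, and Tamaki [13] studied the goal of choosing the best available applicant. In both papers unavailable applicants can still be ranked. Tamaki left Model Two as a problem for further work. Ramsey [11] studied both models with $K=1$ and a common probability $p$. His main result (Theorem 2.3 there) concerns Model One: if the $j$-th interviewee is the best so far, he should be accepted exactly when at most $i_j^*$ applicants remain, and $i_{j+1}^*>i_j^*$. The thresholds are left to backward induction. For Model Two he proposed that a non-decreasing sequence of thresholds is optimal (Proposition 3.1 there), on intuitive and numerical grounds.

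Cowan and Zabczyk [6] solved the one-choice analogue of Model Two with Poisson arrivals, and Bruss [3] allowed a variable arrival rate. The solution involves increasing critical values $\gamma_j$. Ciesielski and Zabczyk [5] proved that $\gamma_j/j\to e-1$, and Derbazi [7] extended these results to other record probabilities. In both [5] and [7], the distance between the upper and lower bounds on $\gamma_j$ grows linearly in $j$.

When everyone is available, the problem with several choices goes back to Gilbert and Mosteller [8]. Its limiting constants are studied by Matsui and Ano [10] and by Chan and Chen [4]. Grau Ribas and Sánchez Galán [9] give second-order expansions, so we claim no novelty for $p=1$. Ano [1], [2] develops a general theory of monotone multiple stopping. He shows that monotonicity with one choice need not carry over to several choices.

We extend Ramsey's theorem in three ways.

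- For arbitrary probabilities and any $K$, both models have monotone thresholds, and the thresholds of the two models interlace. The rule for the last choice is given by an explicit inequality (Theorems 2.3 and 3.2).
- For a common $p$ and any $K$, the lower bound of $1$ on the steps between thresholds in Model One is raised to $\lfloor1/p\rfloor$. The thresholds in Model Two increase strictly, which is more than was conjectured.
- For a common $p$ and fixed $K$, the $j$-th threshold in either model has the form $\lfloor(\alpha j+\beta+O(1/j))/p\rfloor$, with explicit $\alpha,\beta$ and an error term uniform in $p$ (Theorems 2.6 and 3.3).

The last result gives $\gamma_j$ up to $O(1/j)$. Its proof also gives the probability of success up to $O(N^{-2})$ for fixed $p$ and $K$.

Section 2 derives a recursion that covers both models and applies it to Model One. Section 3 solves Model Two by comparison with Model One. Each section contains an example and asymptotic results. Section 4 lists some remaining questions.

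## 2. Model One

Let $p_i\in(0,1]$ be the availability probability of the $i$-th applicant from the end, and let $q_i=1-p_i$. For convenience, put $p_i=p_N$ for $i>N$. Let $X_i$ be the number available among the last $i$ applicants, with mean $\mu_i=p_1+\dots+p_i$. The problem is *homogeneous* if $p_i=p$ for all $i$. We then write $q=1-p$.

### 2.1. The Optimality Equation

The derivation in this subsection holds for both models. An interviewee who is the best so far is a *candidate*. Only a candidate can be the target. The state is $(i,j,k)$ when $i$ applicants remain, $j$ have been interviewed (including the current one) and $k$ choices are left.

The order of the first $j$ interviewees among themselves is independent of the set of their absolute ranks and of the ranks of the other applicants. Hence a candidate is the target with probability $r_{i,j}=jA_{i,j}$, where
$$A_{i,j}=\frac1N\ \text{ in Model One},\qquad A_{i,j}=\mathbf E\,\frac1{j+X_i}\ \text{ in Model Two}.$$
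In both cases,
$$A_{i+1,j}=q_{i+1}A_{i,j}+p_{i+1}A_{i,j+1}.\tag1$$

There is at most one target, so the rewards from different acceptances add. Let $v^k_{i,j}$ be the maximal probability of accepting the target among the remaining $i$ applicants. Then $v^0_{i,j}=v^k_{0,j}=0$. Put $d^k_{i,j}=v^k_{i,j}-v^{k-1}_{i,j}$ and $d^0_{i,j}=\infty$. Accepting a candidate gains $r_{i,j}$ and costs $d^k_{i,j}$. The next interviewee is a candidate with probability $1/(j+1)$, so
$$v^k_{i+1,j}=q_{i+1}v^k_{i,j}+p_{i+1}v^k_{i,j+1}+\frac{p_{i+1}}{j+1}\big(r_{i,j+1}-d^k_{i,j+1}\big)^+.\tag2$$
For $j\ge1$, define $u^k_{i,j}=d^k_{i,j}/r_{i,j}$ and $u_{i,j}=(u^1_{i,j},\dots,u^K_{i,j})$. Ties are resolved by accepting. Thus *a candidate is accepted if and only if $u^k_{i,j}\le1$.*

Vectors are compared coordinatewise, and $\|\cdot\|$ is the maximum norm. Let $\mathcal C=\{x\in\mathbb R^K:x_1\ge\dots\ge x_K\ge0\}$. With $x_0=\infty$, define $\Phi:\mathbb R^K\to\mathbb R^K$ by
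$$\Phi_k(x)=\min\{x_{k-1},\max\{x_k,1\}\}.$$
This map preserves order, and $\|\Phi(x)-\Phi(y)\|\le\|x-y\|$. For $x\in\mathcal C$ we have $x_k\le\Phi_k(x)\le x_{k-1}$, so $\Phi(x)\in\mathcal C$ and $\Phi(x)\ge x$. Considering the three possible positions of $1$ also gives
$$\Phi_k(x)=x_k+(1-x_k)^+-(1-x_{k-1})^+,\qquad x\in\mathcal C.$$

Subtract (2) for $k-1$ from (2) for $k$, divide by $jA_{i+1,j}$ and use (1). Induction in $i$ shows that $u_{i,j}\in\mathcal C$ and
$$u_{i+1,j}=(1-\pi_{i,j})u_{i,j}+\pi_{i,j}\Big[u_{i,j+1}+\frac{\Phi(u_{i,j+1})}{j}\Big],\qquad u_{0,j}=0,\tag3$$
where
$$\pi_{i,j}=p_{i+1}A_{i,j+1}/A_{i+1,j}.\tag4$$
In Model One, $\pi_{i,j}=p_{i+1}$. Recursions linking successive numbers of choices are standard (see [1]), and division by $A$ is a Doob transform.

We use (3) to define $u_{i,j}\in\mathcal C$ for all integers $i\ge0$ and all **real** $j\ge1$. Fractional values of $j$ will allow us to compare the two models.

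### 2.2. Form of the Optimal Strategy

The form of the strategy rests on two properties of (3).

**THEOREM 2.1** *For any weights $\pi_{i,j}\in[0,1]$, the solution of (3) is non-decreasing in $i$ and satisfies*
$$u_{i,j}\le S_{i,j}:=u_{i,j+1}+\Phi(u_{i,j+1})/j.\tag5$$
*In Model One it is also non-increasing in the real variable $j$.*

**PROOF** Inequality (5) holds for $i=0$. Suppose it holds for some $i$ and all $j$. By (3), $u_{i,j}\le u_{i+1,j}\le S_{i,j}$ for all $j$. Since $\Phi$ preserves order, $S_{i+1,j}\ge S_{i,j}\ge u_{i+1,j}$. This proves the first two claims.

In Model One the weights do not depend on $j$. If $u_{i,j}$ is non-increasing in $j$, then so is each term on the right of (3). The last claim follows by induction. ■

The next result refines Theorem 2.1 of [11], and its proof follows the same induction. An increase of only $p$ in $j$ compensates for one more remaining applicant.

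**THEOREM 2.2** *In the homogeneous Model One, for all $i\ge0$, real $j\ge1$ and $k\le K$,*
$$(j+p)\big(1-u^k_{i+1,j+p}\big)\ge j\big(1-u^k_{i,j}\big).$$

**PROOF** Put $y^k_{i,j}=j(1-u^k_{i,j})$ and $\Psi_k(y)=\max\{y_{k-1},\min\{y_k,0\}\}$, with $y_0=-\infty$. Equation (3) becomes
$$y_{i+1,j}=q\,y_{i,j}+p\,T_j(y_{i,j+1})-p\mathbf 1,\qquad T_j(y)=\frac{jy+\Psi(y)}{j+1}.$$
Each $T_j$ preserves order. Since $\Phi(x)\ge x$ on $\mathcal C$, we have $\Psi(y)\le y$ for $y=y_{i,j+1}$. Therefore $T_{j+p}(y_{i,j+1})\ge T_j(y_{i,j+1})$.

For $i=0$, we have $y_{1,j+p}=(j,j+p,\dots,j+p)\ge y_{0,j}$. If $y_{i+1,j+p}\ge y_{i,j}$ for all $j$, then
$$y_{i+2,j+p}\ge q\,y_{i,j}+p\,T_{j+p}(y_{i,j+1})-p\mathbf 1\ge y_{i+1,j}.\qquad ■$$

In Model One, define $a^k_j=\sup\{i:u^k_{i,j}\le1\}$. Theorem 2.4 will show that these numbers are finite. For an integer $x\ge0$, let
$$h(j,x)=\sum_{n=0}^{x-1}\frac1{j+n}.$$

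**THEOREM 2.3 (FORM OF THE OPTIMAL STRATEGY.)** *Consider Model One with arbitrary probabilities $p_i$ and any $K$.*

**1** *A candidate in state $(i,j,k)$ should be accepted if and only if $i\le a^k_j$. The thresholds are non-decreasing in $j$ and in $k$, and $a^k_j\ge k$.*

**2** *If the problem is homogeneous, then $a^k_{j+t}\ge a^k_j+\lfloor t/p\rfloor$ for all real $j\ge1$ and $t\ge0$. In particular,*
$$a^k_{j+1}\ge a^k_j+\lfloor1/p\rfloor.$$

**3** *With one choice left, a candidate should be accepted if and only if $\mathbf E\,h(j,X_i)\le1$. In particular, he should be accepted if $\mu_i\le(e-1)(j-\frac12)$ and rejected if $\mu_i>(e-1)j$.*

**PROOF** The threshold form and monotonicity follow from Theorem 2.1 and $u_{i,j}\in\mathcal C$. By (3), $u^k_{i,j}=0$ for $i<k$, and hence $u^k_{k,j}\le1/j\le1$. This proves Part 1.

Theorem 2.2 gives $a^k_{j+p}\ge a^k_j+1$. Part 2 follows by iteration and monotonicity in $j$.

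For Part 3, define $H_{0,j}=0$ and
$$H_{i+1,j}=(1-\pi_{i,j})H_{i,j}+\pi_{i,j}\big(H_{i,j+1}+1/j\big).\tag6$$
This is the first coordinate of (3) with $\Phi_1$ replaced by the constant $1$. The proof of Theorem 2.1 shows that $H_{i,j}$ is non-decreasing in $i$.

If $i\le a^1_j$, then $i\le a^1_{j+1}$, so $\Phi_1(u_{i,j+1})=1$. Induction in $i$ therefore gives $H_{i,j}=u^1_{i,j}$ whenever $i\le a^1_j+1$. Hence $H_{i,j}\le1$ exactly when $i\le a^1_j$.

Since $h(j,x+1)=1/j+h(j+1,x)$, the solution of (6) in Model One is $H_{i,j}=\mathbf E\,h(j,X_i)$. It remains to show that
$$\log\Big(1+\frac{\mu_i}{j}\Big)\le H_{i,j}\le\log\Big(1+\frac{\mu_i}{j-1/2}\Big).\tag7$$
The inequality $1/t\le\int_{t-1/2}^{t+1/2}dx/x$ gives $h(j,x)\le\log(1+x/(j-\frac12))$. Jensen's inequality then gives the upper bound. For the lower bound, sum the inequalities
$$H_{i+1,j}-H_{i,j}=\mathbf E\,\frac{p_{i+1}}{j+X_i}\ge\frac{p_{i+1}}{j+\mu_i}\ge\log\frac{j+\mu_{i+1}}{j+\mu_i}.\qquad ■$$

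**Note:** Only states with $i\le N-j$ occur. Thus a candidate is always accepted from the first $j$ for which $a^k_j\ge N-j$ onwards. For $k=1$, the earlier thresholds form the finite list $\{i_j^*\}$ of [11].

### 2.3. Example

Let $p=1/2$ and $K=1$. Evaluating $H_{i,j}=\mathbf E\,h(j,X_i)$ gives
$$H_{2,1}=\tfrac78,\quad H_{3,1}=\tfrac76,\qquad H_{5,2}\approx0.9229,\quad H_{6,2}\approx1.0423,$$
$$H_{9,3}\approx0.9995,\quad H_{10,3}\approx1.0692.$$
Hence $(a^1_1,a^1_2,a^1_3)=(2,5,9)$, whatever the value of $N$.

### 2.4. Asymptotics and Numerical Results

Let $F:[0,\infty)\to\mathbb R^K$ be the solution of
$$F'=\Phi(F),\qquad F(0)=0.$$
Its Picard iterates lie in the closed convex cone $\mathcal C$, so $F$ and $F'$ do too. On $[0,1]$ we have $F_k(s)=s^k/k!$. For $k\ge2$, the difference $F_{k-1}-F_k$ is non-decreasing, and is therefore bounded away from zero on $[1,\infty)$. Since $F_k'\ge\min\{1,F_{k-1}\}$, each $F_k$ increases strictly to infinity.

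It follows that there are unique numbers $0=\theta_0<\theta_1<\dots<\theta_K$ with $F_k(\theta_k)=1$ for $k\ge1$, and
$$F_k'=F_{k-1}\text{ on }[0,\theta_{k-1}),\qquad F_k'=1\text{ on }[\theta_{k-1},\theta_k),\qquad F_k'=F_k\text{ on }[\theta_k,\infty).\tag8$$
Integration gives $\theta_1=1$, $\theta_2=3/2$ and $\theta_3=47/24$. These are the classical exponents of [8], [10] and [4].

Put $G(z)=F(\log(1+z))$ and $z_k=e^{\theta_k}-1$. Then $(1+z)G'=\Phi(G)$. The function $e^{-s}F_k(s)$ is non-decreasing, and it is constant for $s\ge\theta_k$. Thus
$$G_k(z)\le e^{-\theta_k}(1+z),\quad\text{with equality for }z\ge z_k.\tag9$$
By (8), $F_k'$ and $F_k''$ lie in $[0,1]$ before $\theta_k$ and are equal afterwards. So $G'$ is Lipschitz and, except at the points $z_k$,
$$\|G''(z)\|\le(1+z)^{-2}.\tag{10}$$

We compare $u$ with approximate solutions of (3), by the usual stability argument for difference schemes. For an array $w_{i,j}\in\mathbb R^K$ with $w_{0,j}=0$, define the residual
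$$R_{i,j}=j(w_{i+1,j}-w_{i,j})+\pi_{i,j}\,j(w_{i,j}-w_{i,j+1})-\pi_{i,j}\Phi(w_{i,j+1}),$$
and the error $\varepsilon_{i,j}=j\|u_{i,j}-w_{i,j}\|$. Since $\Phi$ does not increase distances, (3) gives
$$\varepsilon_{i+1,j}\le(1-\pi_{i,j})\varepsilon_{i,j}+\pi_{i,j}\varepsilon_{i,j+1}+\|R_{i,j}\|.\tag{11}$$

The first approximation is $w_{i,j}=G(\mu_i/j)$. Write $z=\mu_i/(j+1)$, so that $\mu_i/j=z+z/j$, and let $\Delta(x)=G'(z+x/j)-G'(z)$. Using $\Phi(G)=(1+z)G'$, we find that the residual is
$$R^G_{i,j}=\int_z^{z+p_{i+1}}\Delta(x)\,dx+\pi_{i,j}\int_0^z\Delta(x)\,dx+(p_{i+1}-\pi_{i,j})G'(z).\tag{12}$$

**THEOREM 2.4** *In Model One with arbitrary probabilities, a candidate in state $(i,j,k)$ should be accepted if $\mu_i\le z_kj-\theta_ke^{\theta_k}$ and rejected if $\mu_i\ge z_kj+2\theta_ke^{\theta_k}$.*

**PROOF** Here $\pi_{i,j}=p_{i+1}$. By (10), $\|\Delta(x)\|\le x/(j(1+z)^2)$ for $x\ge0$. Hence
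$$\|R^G_{i,j}\|\le\frac{p_{i+1}(2z+p_{i+1}+z^2)}{2j(1+z)^2}\le\frac{p_{i+1}}{2j}.$$
Comparing (11) with (6), we obtain
$$|ju^k_{i,j}-jG_k(\mu_i/j)|\le H_{i,j}/2.$$

Define $t$ by $j+\mu_i=e^{\theta_k}(j+t)$. By (9), $jG_k(\mu_i/j)\le j+t$, with equality if $t\ge0$. By (7),
$$H_{i,j}\le\log\frac{2(j+\mu_i)}j<2\theta_k+\log(1+t/j).$$
If $t\le-\theta_k$, then $ju^k_{i,j}\le j+t+\theta_k\le j$. If $t\ge2\theta_k$, then $H_{i,j}<2t$, so $ju^k_{i,j}>j$. ■

We now find the next term in the homogeneous case. Define a linear map $L(s)$ by letting $(L(s)x)_k$ equal $x_{k-1}$, $0$ and $x_k$, respectively, on the three intervals in (8). Then $F''=LF'$ away from the points $\theta_k$. Let $C$ be the continuous solution of
$$C'+C-LC=\tfrac12(1-qe^{-2s})(F'-F''),\qquad C(0)=0,\tag{13}$$
and put $c_k=C_k(\theta_k)$. The function $C$ is affine in $q$, and is smooth up to the endpoints on each of the intervals into which the $\theta_k$ divide $[0,\infty)$. Also, $C_k(s)=c_k$ for $s\ge\theta_k$.

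Equation (13) can be integrated one coordinate at a time. With $\kappa(s)=\frac12(e^s-1)(1-qe^{-s})$, the first values are
$$e\,c_1=\kappa(1),\qquad e^{3/2}c_2=\kappa(\tfrac32)-\kappa(1),\qquad e^{47/24}c_3=\kappa(\tfrac{47}{24})-\kappa(\tfrac32)-\tfrac12\kappa(1).$$

The following lemma applies to Model One with $\delta=0$. We shall apply it to Model Two with $\delta=1$.

**LEMMA 2.5** *Let the problem be homogeneous, and fix $Z>0$ and $\delta\in\{0,1\}$. Suppose that $0\le\pi_{i,j}\le p$ and, whenever $z=ip/(j+1)\le Z$,*
$$\pi_{i,j}=p\Big[1-\frac{\delta q}{j(1+z)}+O(j^{-2})\Big].\tag{14}$$
*Put $D(s)=C(s)-\delta qe^{-s}(1-e^{-s})F'(s)$ and $B(z)=D(\log(1+z))$. Then, for $ip\le Zj$,*
$$ju_{i,j}=jG(ip/j)+B(ip/j)+O(1/j).$$
*The implied constant depends only on $K$, $Z$ and the constant in (14).*

**PROOF** Take $w_{i,j}=G(ip/j)+B(ip/j)/j$. With $z=ip/(j+1)\le Z$, its residual is
$$\begin{aligned}R_{i,j}=R^G_{i,j}&+\Big[B\Big(z+\frac{z+p}j\Big)-B\Big(z+\frac zj\Big)\Big]+\pi_{i,j}\Big[B\Big(z+\frac zj\Big)-\frac{jB(z)}{j+1}\Big]\\&-\pi_{i,j}\Big[\Phi\Big(G(z)+\frac{B(z)}{j+1}\Big)-\Phi(G(z))\Big].\end{aligned}$$
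The maps $G'$, $B$ and $\Phi$ are Lipschitz on bounded sets, uniformly in $q$. Hence $R_{i,j}=O(p/j)$ in all cases.

Call $(i,j)$ *exceptional* if $|z-z_n|\le M_0/(j+1)$ for some $1\le n\le K$, where $M_0$ is a large constant depending on $K$ and $Z$. We claim that $R_{i,j}=O(p/j^2)$ for all other pairs. It suffices to consider large $j$.

For such a pair, $[z,z+(z+1)/j]$ contains no $z_n$, so Taylor's formula applies to $G$ and $B$ on this interval. Next, $G_n$ is strictly increasing and $G_n'(z_n)>0$. Thus $|G_n(z)-1|$ is at least a constant multiple of $|z-z_n|$ on $[0,Z]$. If $M_0$ is large enough, adding $B(z)/(j+1)$ to $G(z)$ moves no coordinate across $1$. For large $j$, it also preserves the order of the coordinates exceeding $1$, since their differences are bounded away from zero. The last bracket therefore equals $L(s)B(z)/(j+1)$, where $s=\log(1+z)$.

Using (12) and (14), we obtain
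$$\begin{aligned}\frac jpR_{i,j}&=\frac{(1+z)^2-q}{2}G''+\frac{\delta q}{1+z}G'+(1+z)B'+B-LB+O(1/j)\\&=\tfrac12(1-qe^{-2s})(F''-F')+\delta qe^{-2s}F'+D'+D-LD+O(1/j).\end{aligned}$$
Since $F''=LF'$, we have $D'+D-LD=C'+C-LC-\delta qe^{-2s}F'$. The main terms cancel by (13), which proves the claim.

Now let $ip\le Zj$. Bound the weighted average in (11) by the larger of its two terms and iterate. This gives
$$\varepsilon_{i,j}\le\sum_{l=0}^{i-1}\|R_{l,j_l}\|\quad\text{for some }j=j_{i-1}\le j_{i-2}\le\dots\le j_0.$$
The non-exceptional terms contribute $O(ip/j^2)=O(1/j)$.

For each $n$, the quantity $lp-z_n(j_l+1)$ falls by at least $p$ when $l$ falls by one. It therefore lies in $[-M_0,M_0]$ for at most $2M_0/p+1$ values of $l$. So there are $O(1/p)$ exceptional terms, each of size $O(p/j)$, and they also contribute $O(1/j)$. ■

**THEOREM 2.6** *In the homogeneous Model One, let*
$$\xi^k_j=(e^{\theta_k}-1)j-e^{\theta_k}c_k.$$

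**1** *There is a constant $M$, depending only on $K$, such that for all $p\in(0,1]$, $j\ge1$ and $k\le K$,*
$$\Big\lfloor\frac{\xi^k_j-M/j}p\Big\rfloor\le a^k_j\le\Big\lfloor\frac{\xi^k_j+M/j}p\Big\rfloor.$$
*For the last choice, $\xi^1_j=(e-1)\big(j-\frac12+\frac q{2e}\big)$.*

**2** *For fixed $p$ and $K$, the optimal probability of success is*
$$p\sum_{k=1}^Ke^{-\theta_k}+\frac1N\sum_{k=1}^Kc_k+O(N^{-2}).$$

**PROOF** Let $i$ be $a^k_j$ or $a^k_j+1$. By Theorem 2.4, $ip/j=z_k+O(1/j)$, uniformly in $p$. Recall that $G_k(z_k)=1$, that $G_k'(z_k)=e^{-\theta_k}$, and that $G'$ and $B$ are locally Lipschitz. Lemma 2.5 gives
$$j(u^k_{i,j}-1)=e^{-\theta_k}(ip-z_kj)+B_k(z_k)+O(1/j).\tag{15}$$
For $\delta=0$, the right side is $e^{-\theta_k}(ip-\xi^k_j)+O(1/j)$. The left side is non-positive at $i=a^k_j$ and positive at $i=a^k_j+1$. This proves Part 1.

For Part 2, choose $\eta\in(0,1)$ with $z_K\eta<p(1-\eta)$. Put $m=\lfloor\eta N\rfloor$ and $i=N-m$. By Theorem 2.4, for large $N$ none of the first $m$ applicants is accepted. Thus $v^K_{N,0}=\mathbf E\,v^K_{i,J}$, where $J\sim\mathrm{Bin}(m,p)$.

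Except on an event of exponentially small probability, $J\ge pm/2$. In that case $ip/J$ is bounded and exceeds $z_K$. By Lemma 2.5 and (9),
$$Nv^K_{i,J}=\sum_{k=1}^KJu^k_{i,J}=\sum_{k=1}^K\big[e^{-\theta_k}(J+ip)+c_k\big]+O(1/N).$$
Take expectations and use $\mathbf E(J+ip)=pN$. ■

For $j\ge2M/p$, Part 1 leaves at most two possible values for $a^k_j$. It also shows that the average step between thresholds tends to $z_k/p$. Hence the order $1/p$ in Theorem 2.3 is best possible.

For $K=1$, we have $c_1=(e-1)(e-q)/(2e^2)$. Table 1 compares Part 2 with the values computed in [11].

| $p$ | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|
| $p/e+c_1/N$ | 0.0943 | 0.1865 | 0.2788 | 0.3710 |
| Backward induction [11] | 0.0943 | 0.1865 | 0.2788 | 0.3710 |

Table 1: Probability of success in Model One for $K=1$ and $N=100$.

## 3. Model Two

The target is now the best available applicant. We write $\tilde u$ and $\tilde v$ for this model. The symbols $u$, $S$ and $a^k_j$ refer to Model One.

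### 3.1. The Optimality Equation

The array $\tilde u$ satisfies (3) with the weights (4), where $A_{i,j}=\mathbf E[1/(j+X_i)]$. By (1),
$$\pi_{i,j}=\frac{p_{i+1}}{1+q_{i+1}(A_{i,j}/A_{i,j+1}-1)}.\tag{16}$$
For $x\ge0$, the ratio $(j+1+x)/(j+x)$ lies in $[1,1+1/j]$. The same is therefore true of $A_{i,j}/A_{i,j+1}$. It follows that
$$\pi_{i,j}\le p_{i+1}\qquad\text{and}\qquad\frac{\pi_{i,j}}j\ge\frac{p_{i+1}}{j+q_{i+1}}.\tag{17}$$

### 3.2. Form of the Optimal Strategy

Ramsey observed that the value of continuing in Model Two need not be monotone in $i$. The ratio $\tilde u$ is monotone in $i$, by Theorem 2.1. To control its dependence on $j$, we place it between two copies of $u$.

**THEOREM 3.1** *Let $\bar q=\max_iq_i$. For all $i\ge0$ and $j\ge1$,*
$$u_{i,j+\bar q}\le\tilde u_{i,j}\le u_{i,j}.$$

**PROOF** All three vectors vanish for $i=0$. Suppose the inequalities hold for some $i$ and all $j$. Write $\pi=\pi_{i,j}$. By (5) and $\pi\le p_{i+1}$,
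$$\tilde u_{i+1,j}\le(1-\pi)u_{i,j}+\pi S_{i,j}\le q_{i+1}u_{i,j}+p_{i+1}S_{i,j}=u_{i+1,j}.$$

Now put $j'=j+\bar q$. Theorem 2.1 gives $u_{i,j'}\ge u_{i,j'+1}$. Using both parts of (17), we obtain
$$\begin{aligned}\tilde u_{i+1,j}&\ge(1-\pi)u_{i,j'}+\pi u_{i,j'+1}+\frac\pi j\Phi(u_{i,j'+1})\\&\ge q_{i+1}u_{i,j'}+p_{i+1}u_{i,j'+1}+\frac{p_{i+1}}{j'}\Phi(u_{i,j'+1})=u_{i+1,j'}.\qquad ■\end{aligned}$$

Define $b^k_j=\sup\{i:\tilde u^k_{i,j}\le1\}$. The homogeneous one-choice case of Part 1 below proves Ramsey's conjecture.

**THEOREM 3.2 (FORM OF THE OPTIMAL STRATEGY.)** *Consider Model Two with arbitrary probabilities $p_i$ and any $K$.*

**1** *A candidate in state $(i,j,k)$ should be accepted if and only if $i\le b^k_j$. The thresholds are non-decreasing in $j$ and in $k$, and they interlace with those of Model One:*
$$a^k_1\le b^k_1\le a^k_2\le b^k_2\le\cdots.$$

**2** *If the problem is homogeneous, then $b^k_j<a^k_{j+1}$. Moreover, for every integer $n\ge1$,*
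$$b^k_{j+n}\ge b^k_j+1+\lfloor(n-1)/p\rfloor.$$
*In particular, the thresholds increase strictly in $j$.*

**3** *With one choice left, a candidate should be accepted if and only if*
$$\mathbf E\,\frac{1-h(j,X_i)}{j+X_i}\ge0.\tag{18}$$
*In particular, he should be accepted if $\mu_i\le(e-1)(j-\frac12)$ and rejected if $\mu_i>(e-1)(j+\bar q)$.*

**PROOF** Theorem 2.1 gives the threshold form, and $\tilde u_{i,j}\in\mathcal C$ gives monotonicity in $k$. By Theorems 3.1 and 2.1,
$$a^k_j\le b^k_j\le a^k_{j+\bar q}\le a^k_{j+1}.\tag{19}$$
This proves Part 1.

In the homogeneous case, apply Part 2 of Theorem 2.3 at the real point $j+q$, with $t=n-q$:
$$b^k_{j+n}\ge a^k_{j+n}\ge a^k_{j+q}+\Big\lfloor\frac{n-q}p\Big\rfloor\ge b^k_j+1+\Big\lfloor\frac{n-1}p\Big\rfloor.$$
This proves both claims of Part 2.

In the proof of Theorem 2.3, the criterion $H_{i,j}\le1$ was derived using only (3) and the monotonicity of the thresholds in $j$. It therefore holds here as well. Conditioning on the availability of the next applicant shows that the solution of (6) is now
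$$H_{i,j}=\frac1{A_{i,j}}\,\mathbf E\,\frac{h(j,X_i)}{j+X_i}.$$
This gives (18). The last statement follows from (19) and Part 3 of Theorem 2.3, whose proof holds for real $j$. ■

### 3.3. Example

Again let $p=1/2$ and $K=1$. For $j=1$, the left side of (18) is $7/192$ at $i=3$ and $-21/320$ at $i=4$. For $j=2$, it is approximately $0.0097$ at $i=6$ and $-0.0128$ at $i=7$. Together with Section 2.3, this gives
$$(a^1_1,b^1_1,a^1_2,b^1_2,a^1_3)=(2,3,5,6,9).$$
For instance, if three applicants remain after the first interview, the interviewee should be rejected in Model One and accepted in Model Two.

### 3.4. Asymptotics and Numerical Results

By Theorem 3.1, Theorem 2.4 also holds in Model Two if $j$ is replaced by $j+1$ in the condition for rejection. In the homogeneous case we can find the displacement between the two models.

**THEOREM 3.3** *In the homogeneous Model Two, let*
$$\zeta^k_j=\xi^k_j+q(1-e^{-\theta_k}).$$

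**1** *There is a constant $M$, depending only on $K$, such that for all $p\in(0,1]$, $j\ge1$ and $k\le K$,*
$$\Big\lfloor\frac{\zeta^k_j-M/j}p\Big\rfloor\le b^k_j\le\Big\lfloor\frac{\zeta^k_j+M/j}p\Big\rfloor.$$
*For the last choice, $\zeta^1_j=(e-1)\big(j-\frac12+\frac{3q}{2e}\big)$.*

**2** *For fixed $p$ and $K$, the optimal probability of success is*
$$\sum_{k=1}^Ke^{-\theta_k}+\frac1{pN}\sum_{k=1}^Kc_k+O(N^{-2}).$$

**PROOF** We first verify (14). Let $z=ip/(j+1)\le Z$, and put $n=j+ip$, $Y=X_i-ip$ and $\sigma^2=ipq$. Take expectations in the identity
$$\frac1{n+Y}=\frac1n-\frac Y{n^2}+\frac{Y^2}{n^3}-\frac{Y^3}{n^4}+\frac{Y^4}{n^4(n+Y)}.$$
We have $n+Y\ge j$, $|\mathbf EY^3|\le\sigma^2$ and $\mathbf EY^4\le3\sigma^4+\sigma^2$. Hence, uniformly in $p$,
$$A_{i,j}=\frac1n+\frac{\sigma^2}{n^3}+O(j^{-3}).\tag{20}$$
It follows that $A_{i,j}/A_{i,j+1}-1=1/n+O(j^{-2})$. Since $n=j(1+z)+z$, equation (16) gives (14) with $\delta=1$.

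By (19) and Theorem 2.4, $pb^k_j=z_kj+O(1)$. Thus (15) holds for $\tilde u$ at $i=b^k_j$ and $i=b^k_j+1$, now with
$$B_k(z_k)=c_k-qe^{-\theta_k}(1-e^{-\theta_k}).$$
Its right side is $e^{-\theta_k}(ip-\zeta^k_j)+O(1/j)$, and Part 1 follows as before.

For Part 2, take $m$, $i$ and $J$ as in the proof of Theorem 2.6. For large $N$, again none of the first $m$ applicants is accepted, so $\tilde v^K_{N,0}=\mathbf E\,\tilde v^K_{i,J}$. Put $n=J+ip$. When $J\ge pm/2$, Lemma 2.5 and (9) give
$$J\tilde u^k_{i,J}=e^{-\theta_k}\Big(n-\frac{\sigma^2}n\Big)+c_k+O(1/N).$$
Multiplying by (20) and summing over $k$, we obtain
$$\tilde v^K_{i,J}=\sum_{k=1}^K\Big(e^{-\theta_k}+\frac{c_k}n\Big)+O(N^{-2}).$$
The event $J<pm/2$ has exponentially small probability. Finally, $n\ge ip$, and $n$ has mean $pN$ and variance $O(N)$. Therefore $\mathbf E(1/n)=1/(pN)+O(N^{-2})$, which completes the proof. ■

| $p$ | 0.25 | 0.5 | 0.75 | 1 |
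|---|---|---|---|---|
| $1/e+c_1/(pN)$ | 0.3770 | 0.3730 | 0.3717 | 0.3710 |
| Backward induction [11] | 0.3773 | 0.3731 | 0.3717 | 0.3710 |

Table 2: Probability of success in Model Two for $K=1$ and $N=100$.

Because the threshold estimates are uniform in $p$, they pass to the Poisson limit. Let $f_j(\lambda)$ be the left side of (18) with $X_i$ replaced by a Poisson variable of mean $\lambda$. Cowan and Zabczyk [6] showed that, for each integer $j\ge1$, the function $f_j$ has exactly one positive zero (see also [7]). This zero is their critical value $\gamma_j$.

**COROLLARY 3.4** *For every integer $j\ge1$, we have $(e-1)(j-\frac12)\le\gamma_j\le(e-1)(j+1)$. Moreover,*
$$\gamma_j=(e-1)j+\frac{(e-1)(3-e)}{2e}+O(1/j).$$

**PROOF** Take $i=\lfloor\lambda/p\rfloor$ and let $p\to0$. The function averaged in (18) is bounded, so its expectation tends to $f_j(\lambda)$.

Part 3 of Theorem 3.2 gives $f_j\ge0$ below $(e-1)(j-\frac12)$ and $f_j\le0$ above $(e-1)(j+1)$. Likewise, Theorem 3.3 gives $f_j\ge0$ below $\zeta^1_j-M/j$ and $f_j\le0$ above $\zeta^1_j+M/j$, where $\zeta^1_j$ is evaluated at $q=1$.

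The function $f_j$ is continuous, positive at $0$ and non-positive for large $\lambda$. Since its zero is unique, it is positive before $\gamma_j$ and negative afterwards. Thus $\gamma_j$ lies in both intervals. ■

## 4. Conclusion

Dividing the value of an additional choice by the reward from acceptance reduces both models to one order-preserving recursion. For any number of choices and any independent availabilities, the decisions in the two models differ by at most the effect of one interview. A candidate acceptable in Model One is acceptable in Model Two. A candidate acceptable in Model Two would be acceptable in Model One if one more applicant had been interviewed.

The strict increase of the thresholds and the second-order formulas were proved only for a common availability probability. It would be interesting to know whether strict increase persists for unequal probabilities. We have not computed the constant $M$, nor found the best constant that can replace $1$ in the bound $\lfloor1/p\rfloor$.

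A further direction is to let the employer learn an unknown $p$ during the search. Monotonicity in $i$ in Theorem 2.1 holds for arbitrary weights, but the comparison of thresholds for different $j$ would need a new argument.

## References

[1] Ano K. (2026) Monotone multiple stopping and last-success problems. arXiv:2610.10237.

[2] Ano K. (2026) Monotone multiple stopping and best-choice problems. arXiv:2612.42203.

[3] Bruss F. T. (1987) On an optimal selection problem of Cowan and Zabczyk. J. Appl. Prob. **24**, 918–928.

[4] Chan T-H. H. and Chen F. (2013) A primal-dual continuous LP method on the multi-choice multi-best secretary problem. arXiv:1307.0624.

[5] Ciesielski Z. and Zabczyk J. (1979) A note on a selection problem. Banach Center Publ. **5**, 47–51.

[6] Cowan R. and Zabczyk J. (1978) An optimal selection problem associated with the Poisson process. Theory Prob. Appl. **23**, 584–592.

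[7] Derbazi Z. (2024) An optimal selection problem associated with the Poisson process. arXiv:2406.15616.

[8] Gilbert J. P. and Mosteller F. (1966) Recognizing the maximum of a sequence. J. Amer. Stat. Assoc. **61**, 35–73.

[9] Grau Ribas J. M. and Sánchez Galán R. (2026) Second-order threshold and value asymptotics in multiple-stopping secretary problems. arXiv:2611.19541.

[10] Matsui T. and Ano K. (2016) Lower bounds for Bruss' odds problem with multiple stoppings. Math. Oper. Res. **41**, 700–714.

[11] Ramsey D. M. (2016) A secretary problem with missing observations. Mathematica Applicanda **44**(1), 149–165.

[12] Smith M. H. (1975) A secretary problem with uncertain employment. J. Appl. Prob. **12**, 620–624.

[13] Tamaki M. (1991) A secretary problem with uncertain employment and best choice of available candidates. Oper. Res. **39**, 274–284.
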